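\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ccF}{\mathcal{F}}
\newcommand{\ccH}{\mathcal{H}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Degree and dimension of isometric Euclidean models of Stiefel and flag manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen computes Riemannian logarithms on real Stiefel and flag manifolds, for a family of metrics with parameter $\alpha$, by minimizing a Euclidean distance in a matrix model of the manifold. We study how closely such a model can match the metric. For $p$-frames in $\R^n$, $2\le p<n$, a quadratic model is isometric when $\alpha\le1$. For $\alpha>1$, the least degree of a polynomial isometric immersion is exactly $k=\lceil 1+(\alpha-1)(p-1)\rceil$. If $n\ge7$, an $\SO(n)$-equivariant isometric immersion needs at least the dimension of the space of harmonic polynomials of degree $k$ on $\R^n$. This is exponential in $p$, and it is attained up to an additive $np$ when $p\ge4$ and $k\ge3$. For flag manifolds with $q\ge2$ column blocks, quadratic models suffice exactly when $\alpha\le q/(q-1)$. Beyond that value, for column blocks of equal size, we find the exact least degree of an isometric immersion and, for $n\ge7$, the exact least dimension of an equivariant one. For any $\OO(n)$-invariant metric on a flag manifold with $n\ge25$, we find the least equivariant dimension when the weights of the metric are squared Euclidean distances. For any other fixed weights, it is at least exponential in the smallest block size.

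\medskip\noindent{\bf Mathematics Subject Classification} 53C30 $\cdot$ 53C42 $\cdot$ 22E46 $\cdot$ 65K10
\end{abstract}

\section{Introduction}
Geodesic distances on Stiefel and flag manifolds are expensive to evaluate, so computations on these manifolds often pass through a Euclidean distance between matrices. An example is the method of Nguyen \cite{Nguyen} for the Riemannian logarithm. It applies to the metrics $\sfg_\alpha$ of H\"uper, Markina and Silva Leite \cite{HMS}, which include the canonical ($\alpha=1/2$) and embedded ($\alpha=1$) metrics of \cite{EAS}, and to their quotients on flag manifolds. The method minimizes
\begin{equation}\label{eq:objective}
\eta\mapsto\tfrac12\|\Phi(\mathrm{Exp}_Y\eta)-\Phi(Z)\|^2,
\end{equation}
with $\Phi(Y)=Y$ for frames and the isospectral model $\Phi(Y)=Y\Lambda Y^\sfT$ for flags. When $Z=Y$, the Hessian at $\eta=0$ is the metric pulled back by $\Phi$. Nguyen computes this Hessian and selects $\Lambda$ so as to keep its eigenvalues close together. We ask how much can be gained by changing $\Phi$, and what it costs to make $\Phi$ isometric.

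Isometric models always exist. The theorem of Nash \cite{Nash} gives one in a dimension polynomial in $n$, with no symmetry. The theorem of Moore \cite{Moore} gives an equivariant one. If the metric is disregarded, the least dimension of an equivariant embedding of a flag manifold is $(n-1)(n+2)/2$, attained by the isospectral model. This was proved for large $n$ by Lim and Ye \cite{LimYe}, and Wang and Yin \cite{WangYin} treat both real and complex flags. The isospectral model is isometric only for special metrics. A larger quadratic model, in a product of Grassmannians, is used in \cite{LLY}. For the model $\Phi(Y)=Y$, Mataigne, Absil and Miolane \cite{MAM} compare the Euclidean and geodesic distances for all $\alpha$. We know of no earlier superpolynomial lower bound for equivariant isometric embeddings of these manifolds.

We show that the family has a transition, at $\alpha=1$ for frames and at $\alpha=q/(q-1)$ for flags with $q\ge2$ column blocks. Up to this value, quadratic models suffice. Beyond it, the degree of a polynomial isometric model, equivariant or not, must grow linearly with the number of columns (for flags, with $q$ times the smallest column block). The dimension of an equivariant one must grow exponentially. For frames, and for flags with equal column blocks, we find the best condition number in every degree $k\ge2$. It follows that for fixed $\alpha\ge1$ and $p\to\infty$, the model $\Phi(Y)=Y$ is asymptotically optimal among all equivariant models of dimension $2^{o(p)}$. It also follows that the dimension in Moore's theorem, unlike that in Nash's, has no bound polynomial in the dimension of the manifold.

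We then consider all $\OO(n)$-invariant metrics on a flag manifold. Such a metric assigns a weight to each pair of blocks. For fixed weights and block sizes proportional to $n$, the least dimension of an equivariant isometric embedding is $\Theta(n^2)$ if the weights are the squared distances of a Euclidean point configuration, and $2^{\Theta(n)}$ otherwise. We also show that the choice of $\Lambda$ in \cite{Nguyen} is close to the best possible for a single matrix.

Our lower bounds use the classical representation theory of $\SO(n)$. Averaging over a group to make a map equivariant is a standard device, see for example \cite{BDMQV}. Our constructions are orbits of harmonic polynomials, with the induced metric controlled by an irreducible symmetry group. That idea comes from the theory of minimal immersions \cite{Takahashi,DZ}.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:quadratic} records the quadratic models. Section~\ref{sec:rep} contains the lemmas on representations. The family $\sfg_\alpha$ is treated in Section~\ref{sec:family}, and general metrics on flag manifolds in Section~\ref{sec:flag}.

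\section{Notations and background}\label{sec:notation}
Throughout, $2\le p<n$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The Stiefel manifold $\St_{p,n}$ consists of the $Y\in\R^{n\times p}$ with $Y^\sfT Y=I_p$. Its base point $I_{n,p}$ is formed by the first $p$ columns of $I_n$. A tangent vector at $Y$ is $\eta=YA+QR$, where $[Y\ Q]$ is orthogonal and $A$ is antisymmetric. For $\alpha>0$, its squared length is
\[
\sfg_\alpha(\eta)=\alpha\|A\|^2+\|R\|^2 .
\]
Put $E_{ab}=e_ae_b^\sfT-e_be_a^\sfT$. For $U\in\SO(n)$, the vector $\eta_{ab}(U)=UE_{ab}I_{n,p}$ is tangent at $UI_{n,p}$. It has squared length $2\alpha$ if $a<b\le p$, and $1$ if $a\le p<b$.

Let $n=d_0+\dots+d_q$, with $q\ge2$, all $d_i\ge1$, and $p=n-d_0$. The flag manifold $\ccF$ is the quotient of $\St_{p,n}$ by $\OO(d_1)\times\dots\times\OO(d_q)$. The first $p$ indices are divided into the \emph{column blocks} $1,\dots,q$, and the last $d_0$ indices form block $0$. A vector is horizontal if the diagonal blocks of $A$ vanish, and $\sfg_\alpha$ on horizontal vectors defines a metric on $\ccF$.

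The $\eta_{ab}(U)$ with $a<b$ in different blocks form a basis of the horizontal space. By Schur's lemma, an $\OO(n)$-invariant quadratic form on the tangent bundle of $\ccF$ is diagonal in this basis. Its value on $\eta_{ab}(U)$ is a \emph{weight} $x_{ij}=x_{ji}$ depending only on the blocks $i\ne j$ of $a$ and $b$. The metric $\sfg_\alpha$ has $x_{0j}=1$ and $x_{ij}=2\alpha$ for $i,j\ge1$.

We call the weights \emph{Euclidean} if $x_{ij}=\|\lambda_i-\lambda_j\|^2$ for some points $\lambda_0,\dots,\lambda_q\in\R^r$. The least such $r$ is denoted by $r(x)$, and $r(x)\le q$. By Schoenberg's criterion \cite{Schoenberg}, $x$ is Euclidean if and only if
\begin{equation}\label{eq:schoenberg}
\sum_{i\ne j}b_ib_jx_{ij}\le0\quad\text{whenever }\sum_ib_i=0 .
\end{equation}

Let $\rM$ be $\St_{p,n}$ or $\ccF$, with one of these metrics. A \emph{model} of dimension $D$ is a smooth map $\Phi:\rM\to\R^D$. It is \emph{polynomial of degree at most $k$} if its coordinates are given by polynomials of degree at most $k$ in the entries of $Y$. It is \emph{equivariant} if $\Phi(UY)=\varrho(U)\Phi(Y)$ for an orthogonal representation $\varrho$ of $\SO(n)$. Let $c_-$ and $c_+$ be the minimum and maximum of $\|d\Phi(\eta)\|^2$ over all unit tangent vectors of $\rM$, and set
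\[
\cond\Phi=c_+/c_-\qquad(\cond\Phi=\infty\text{ if }c_-=0).
\]
Thus $\cond\Phi=1$ exactly when a multiple of $\Phi$ is an isometric immersion. For an equivariant model, $\cond\Phi$ is the condition number, relative to the metric, of the Hessian of \eqref{eq:objective} at $Z=Y$, $\eta=0$. For every model, the bi-Lipschitz distortion between $\|\Phi(Y)-\Phi(Z)\|$ and the geodesic distance is at least $(\cond\Phi)^{1/2}$.

Let $\ccH_k(\R^n)$ be the space of harmonic homogeneous polynomials of degree $k$. Its dimension is
\[
h_k(n)=\Big(1+\frac{2k}{n-2}\Big)\prod_{t=1}^{n-3}\Big(1+\frac kt\Big)\ge2^{\min(k,n-3)}.
\]
This increases with $k$, and $h_2(n)=(n-1)(n+2)/2$. We use the $\OO(n)$-invariant inner product on polynomials for which $\|1\|=1$ and multiplication by $z_a$ is adjoint to $\partial_a$. Distinct monomials are orthogonal. Each homogeneous polynomial is uniquely the sum of a harmonic one and a multiple of $\|z\|^2$.

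An irreducible complex representation $V_\mu$ of $\SO(N)$ has an integer highest weight $\mu=(\mu_1,\dots,\mu_m)$, where $m=\lfloor N/2\rfloor$. For even $N$, conjugation by a reflection changes the sign of $\mu_m$. We disregard this sign, so that $\mu_1\ge\dots\ge\mu_m\ge0$. We put $\mu_i=0$ for $i>m$ and $|\mu|=\sum\mu_i$. We write $L_{ab}$ for the action of $E_{ab}$ in a representation. The following facts are classical \cite{GW,FH}.
\begin{enumerate}
\item[(F1)] The operator $-\sum_{a<b}L_{ab}^2$ acts on $V_\mu$ as the scalar $C_N(\mu)=\sum_i\mu_i(\mu_i+N-2i)$.
\item[(F2)] For $N\ge3$, each constituent $V_\nu$ of the restriction of $V_\mu$ to $\SO(N-1)$ has $\nu_i\le\mu_i$ for all $i$. The space $V_{(k)}$ is the complexification of $\ccH_k(\R^N)$, and its constituents with $\nu=(k)$ consist of polynomials not involving $z_N$.
\item[(F3)] The constituents of $(\C^N)^{\otimes k}$ have $|\mu|\le k$. Each $V_\mu$ occurs among the traceless tensors of order $|\mu|$.
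\item[(F4)] $\dim V_\mu=\prod_\beta(1+\langle\mu,\beta\rangle/\langle\rho,\beta\rangle)$, where $\rho_i=N/2-i$. Here $\beta$ runs over the positive roots, which are $e_i\pm e_j$ for $i<j\le m$, together with the $e_i$ if $N$ is odd.
\item[(F5)] If $\omega$ is dominant and $\mu-\omega$ is a sum of positive roots, then $\omega$ and its images under the Weyl group are weights of $V_\mu$.
\end{enumerate}
An \emph{even sign change} is a diagonal matrix in $\SO(N)$.

\section{Quadratic models}\label{sec:quadratic}
These models are direct sums of the familiar ones in \cite{Nguyen,LimYe,LLY}. We record the metrics that they induce.

\begin{proposition}\label{prop:quad}
For $\alpha\le1$, the map $Y\mapsto(\sqrt\alpha\,Y,\sqrt{(1-\alpha)/2}\,YY^\sfT)$ is an equivariant isometric embedding of $(\St_{p,n},\sfg_\alpha)$.

Given points $\lambda_0=0,\lambda_1,\dots,\lambda_q\in\R^r$, let $\Lambda_t=\diag(\lambda_{1t}I_{d_1},\dots,\lambda_{qt}I_{d_q})$. The model
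\begin{equation}\label{eq:quad}
Y\mapsto 2^{-1/2}(Y\Lambda_1Y^\sfT,\dots,Y\Lambda_rY^\sfT)
\end{equation}
of $\ccF$ is equivariant, and has dimension $rh_2(n)$ once the constant traces are removed. It induces the weights $\|\lambda_i-\lambda_j\|^2$, and it is an embedding if the points are distinct.

The weights of $\sfg_\alpha$ are Euclidean exactly when $\alpha\le q/(q-1)$. They have $r(x)=q-1$ in the case of equality, and $r(x)=q$ for smaller $\alpha$.
\end{proposition}
\begin{proof}
The maps $Y$ and $YY^\sfT$ induce $\|A\|^2+\|R\|^2$ and $2\|R\|^2$, which gives the first claim.

If $a,b$ lie in blocks $i,j$, the derivative of $Y\Lambda_tY^\sfT$ along $\eta_{ab}(U)$ is
\[
(\lambda_{jt}-\lambda_{it})\,U(e_ae_b^\sfT+e_be_a^\sfT)U^\sfT .
\]
This gives the weights. For distinct points, the joint eigenspaces of the matrices in \eqref{eq:quad} recover the flag.

Finally, the weights of $\sfg_\alpha$ require $\lambda_1,\dots,\lambda_q$ to have Gram matrix $\alpha I_q+(1-\alpha)\mathbf 1\mathbf 1^\sfT$. Its eigenvalues are $\alpha$, repeated $q-1$ times, and $q-(q-1)\alpha$.
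\end{proof}

\section{Plane rotations in a representation}\label{sec:rep}
To a model $\Phi$ we attach the vector $v\in L^2(\SO(n),\C^D)$ given by $v(U)=\Phi(UI_{n,p})$, using the Haar probability measure. Let $V_\Phi$ be the span of the right translates of $v$. In the right translation action,
\begin{equation}\label{eq:average}
y_{ab}:=\|L_{ab}v\|^2=\int_{\SO(n)}\|d\Phi(\eta_{ab}(U))\|^2\,dU .
\end{equation}
If $\rM=\ccF$, then $v$ is fixed by even sign changes and by rotations within each block.

The space $V_\Phi$ is finite-dimensional in the two cases that concern us. If $\Phi$ is polynomial of degree at most $k$, its constituents occur in tensor powers of order at most $k$, so they have $\mu_1\le|\mu|\le k$. If $\Phi$ is equivariant, $V_\Phi$ is isomorphic to the complex span of $\Phi(\rM)$, so its constituents have dimension at most $D$.

The first lemma bounds the rotations within $s$ coordinates by the rotations into one further coordinate.

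\begin{lemma}\label{lem:rot}
Let $s\ge2$, and let $v$ be a vector in a finite-dimensional unitary representation of $\SO(s+1)$ whose constituents all have $\mu_1\le\ell$. Then
\begin{equation}\label{eq:rot}
\sum_{a<b\le s}\|L_{ab}v\|^2\le(\ell+s-2)\sum_{a\le s}\|L_{a,s+1}v\|^2 .
\end{equation}
If $\ell$ is odd and $v$ is fixed by even sign changes, the factor $\ell+s-2$ can be replaced by $\ell+s-3$.
\end{lemma}
\begin{proof}
Decompose the representation orthogonally into spaces $V_\mu$, and each of these into $\SO(s)$-irreducible pieces $V_\nu$. By (F1), the two sums in \eqref{eq:rot} are the quadratic forms of operators which act on such a piece as the scalars $C_s(\nu)$ and $\Delta=C_{s+1}(\mu)-C_s(\nu)$. Since $\nu_i\le\mu_i$,
\[
\Delta\ge|\nu|,\qquad C_s(\nu)\le(\nu_1+s-2)|\nu| .
\]
This proves \eqref{eq:rot}.

For the refinement, we need $C_s(\nu)\le(\ell+s-3)\Delta$ on each piece where $v$ has a nonzero component. This is already proved if $\nu_1<\ell$. So let $\nu_1=\mu_1=\ell$. If $\nu_2>0$, then
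\[
C_s(\nu)-(\ell+s-3)|\nu|=\ell-\sum_{i\ge2}\nu_i(\ell+2i-3-\nu_i)\le\ell-\nu_2(\ell+1-\nu_2)\le0 .
\]
If $\nu=(\ell)$ and $\mu_2>0$, then $s\ge3$ and $\Delta\ge\ell+\mu_2(\mu_2+s-3)\ge\ell+s-2$. Hence
\[
C_s(\nu)=\ell(\ell+s-2)\le\ell\Delta\le(\ell+s-3)\Delta .
\]
There remains $\mu=\nu=(\ell)$. The projection of $v$ to this copy of $V_\mu$ is a polynomial of degree $\ell$ fixed by even sign changes. In each of its monomials, all $s+1$ exponents have the same parity. As $\ell$ is odd, they are all odd, so every monomial involves $z_{s+1}$. By (F2), the component of $v$ in $V_\nu$ is zero.
\end{proof}

The second lemma converts a large highest weight into a large dimension.

\begin{lemma}\label{lem:dim}
Let $V_\mu$ be an irreducible representation of $\SO(n)$, with $n\ge7$ and $m=\lfloor n/2\rfloor$.
\begin{enumerate}
\item[(a)] $\dim V_\mu\ge h_{\mu_1}(n)$.
\item[(b)] If $1\le j\le\min(|\mu|,m-2)$ and $j\equiv|\mu|\pmod 2$, then $\dim V_\mu\ge2^j\binom mj$.
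\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega_j=e_1+\dots+e_j$ and $k=\mu_1$.

(a) The logarithm of the product in (F4) is concave on the simplex $k=\mu_1\ge\dots\ge\mu_m\ge0$. It is therefore enough to check the vertices $k\omega_j$, $1\le j\le m$. At $k\omega_1$ the product is $h_k(n)$, and only the roots involving $e_1$ contribute. At $k\omega_j$, these roots give factors at least as large, except for $e_1-e_2,\dots,e_1-e_j$. The lost factors are $1+k/t$ for $1\le t\le j-1$. Each is compensated by a distinct root not involving $e_1$:
\begin{itemize}
\item If $j<m$, the root $e_{j+1-t}-e_{j+1}$ gives $1+k/t$.
\item If $j=m$ and $n$ is odd, the root $e_{m+1-t}$ gives $1+k/(t-1/2)$.
\item If $j=m$ and $n=2m\ge8$, the root $e_{m-t}+e_m$ gives $1+2k/t$ for $t\le m-2$. For $t=m-1$, the root $e_2+e_3$ gives $1+2k/(2m-5)$.
\end{itemize}
All other factors are at least $1$.

(b) The partial sums $S_i$ of $\mu-\omega_j$ are nonnegative, because $\mu_1+\dots+\mu_i\ge\min(i,|\mu|)$. For odd $n$, they are the coefficients of $\mu-\omega_j$ in the simple roots. For even $n$, the coefficients are $S_1,\dots,S_{m-2}$, $S_m/2-\mu_m$ and $S_m/2$. Here $S_m=|\mu|-j$ is even. If $\mu_m>0$, then $|\mu|\ge m-2+2\mu_m$, so $S_m/2\ge\mu_m$. In both cases (F5) applies to $\omega_j$, whose Weyl orbit has $2^j\binom mj$ elements.
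\end{proof}

\section{Optimal models for the family of metrics}\label{sec:family}
In this section $\rM$ carries the metric $\sfg_\alpha$. The following conventions let us treat both kinds of manifolds together.
\begin{itemize}
\item For $\rM=\St_{p,n}$, put $q=p$, $d=1$ and $k_0=1$. Each column is a block, and every positive integer is \emph{admissible}.
\item For $\rM=\ccF$, put $d=\min(d_1,\dots,d_q)$ and $k_0=2$. The \emph{admissible} integers are the positive even ones.
\end{itemize}
We call $\rM$ \emph{balanced} if $p=qd$. This means that $\rM$ is a Stiefel manifold, or a flag manifold with equal column blocks and arbitrary $d_0$. Define
\begin{equation}\label{eq:tau}
\tau_k=\frac{k+qd-2}{(q-1)d}.
\end{equation}
Then $\tau_{k_0}$ is $1$ for frames and $q/(q-1)$ for flags, the values found in Proposition~\ref{prop:quad}.

\subsection{Models from harmonic polynomials}
\begin{proposition}\label{prop:harm}
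Let $\rM$ be balanced and $k$ admissible. There is an equivariant polynomial model $\Psi_k$ of degree at most $k$ which induces $\sfg_{\tau_k}$.

Assume further that $k\ge3$, and that $p\ge4$ if $\rM$ is a Stiefel manifold. Then $\Psi_k$ can be taken of dimension $h_k(n)$. If in addition $k$ is even, every $\sfg_\alpha$ with $\alpha\le\tau_k$ is induced by an equivariant model of that dimension.
\end{proposition}
\begin{proof}
Let $0\ne f\in\ccH_k(\R^p)$. In the flag case, assume that $f$ is invariant under $\OO(d)^q$. Then $\Phi_f(Y)=f(Y^\sfT z)$ is an equivariant model with values in $\ccH_k(\R^n)$. Write $z=(u,w)\in\R^p\times\R^{n-p}$. At the base point,
\[
d\Phi_f(\eta)=\nabla f(u)\cdot A^\sfT u+\nabla f(u)\cdot R^\sfT w .
\]
The two terms have different degrees in $w$, so they are orthogonal, and
\begin{equation}\label{eq:pull}
\|d\Phi_f(\eta)\|^2=\|\nabla f\cdot Au\|^2+\sum_{\text{rows }\xi\text{ of }R}\|\xi\cdot\nabla f\|^2 .
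\end{equation}
Suppose that the first form equals $c'\|A\|^2$ for all horizontal $A$, and that $\|\xi\cdot\nabla f\|^2=c\|\xi\|^2$ for all $\xi$. There are $p(p-d)/2$ pairs $a<b\le p$ in different blocks, and $L_{ab}f=0$ for a pair within a block. By (F1) and Euler's identity,
\[
c'p(p-d)=k(k+p-2)\|f\|^2,\qquad cp=\sum_a\|\partial_af\|^2=k\|f\|^2 .
\]
Hence $c'/c=\tau_k$, and $c^{-1/2}\Phi_f$ induces $\sfg_{\tau_k}$. The same calculation applies to a direct sum of maps $\Phi_f$. It remains to make the two forms scalar.

For a Stiefel manifold, take the direct sum over an orthonormal basis of $\ccH_k(\R^p)$. The resulting forms are $\OO(p)$-invariant, hence scalar. For $p\ge4$ and $k\ge3$, a single $f$ is enough. Indeed, the symmetry group $S_{p+1}$ of a regular simplex acts irreducibly on $\R^p$ and on the antisymmetric matrices \cite[Proposition 3.12]{FH}. Its invariant polynomials are freely generated in degrees $2,\dots,p+1$. So the dimension of its space of harmonic invariants of degree $k$ is the number of partitions of $k$ into parts from $\{3,\dots,p+1\}$. This is positive, and we take $f$ in that space.

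For a flag manifold and $k=2$, use Proposition~\ref{prop:quad}. Let $k\ge4$ be even. By $\OO(d)^q$-invariance, the two forms are scalar on each pair of blocks and on each block, respectively. It therefore suffices that block permutations preserve $f$ up to sign. If $q=2$, the $\OO(d)^2$-invariant harmonics of degree $k$ form a line, so this is automatic. If $q\ge3$, consider the symmetric polynomials in the squared norms of the $q$ blocks. They are freely generated in degrees $2,4,\dots,2q$. The harmonic ones of degree $k$ are counted by the partitions of $k$ into parts from $\{4,6,\dots,2q\}$, so a nonzero one exists.

For the last claim, keep this single $f$. Let $f_0\ne0$ be a harmonic polynomial of degree $k$ depending only on $\|u\|^2$ and $\|w\|^2$. It exists because, among polynomials in these two quantities, the Laplacian maps a space of dimension $k/2+1$ to one of dimension $k/2$. For $t\ge0$, consider the model
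\[
UI_{n,p}\mapsto(f+tf_0)(U^\sfT z).
\]
By $\OO(p)\times\OO(n-p)$-invariance, $f_0$ alone induces a form $c_0\|R\|^2$. Here $c_0>0$, since $f_0$ is not $\SO(n)$-invariant.

The cross terms between $f$ and $f_0$ vanish. The derivative of $f_0$ along $\eta$ is odd in $w$, so it is orthogonal to $\nabla f\cdot A^\sfT u$. Its inner product with $\nabla f\cdot R^\sfT w$ is a quadratic form in $R$, which depends linearly and $\OO(p)$-equivariantly on $f\in\ccH_k(\R^p)$. By (F3), the space of such forms has no constituent $(k)$ with $k\ge3$, so this form is zero.

The model therefore induces $c\tau_k\|A\|^2+(c+t^2c_0)\|R\|^2$. After scaling, this gives every $\sfg_\alpha$ with $0<\alpha\le\tau_k$.
\end{proof}

\subsection{The least degree and the least dimension}
\begin{theorem}\label{thm:cond}
Let $k<k'$ be consecutive admissible integers, and let $\Phi$ be a model of $(\rM,\sfg_\alpha)$. Assume either that $\Phi$ is polynomial of degree less than $k'$, or that $n\ge7$ and $\Phi$ is equivariant of dimension less than $h_{k'}(n)$. Then
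\[
\cond\Phi\ge\alpha/\tau_k .
\]
If $\rM$ is balanced and $k\ge2$, the minimum of $\cond\Phi$ over all polynomial models of degree at most $k$ is exactly $\max(1,\alpha/\tau_k)$.
\end{theorem}
\begin{proof}
Under either assumption, the constituents of $V_\Phi$ have $\mu_1\le k'-1$. In the equivariant case this follows from Lemma~\ref{lem:dim}(a).

Put $s=qd$. Choose $d$ indices from each column block and one index greater than $p$, and restrict $V_\Phi$ to the copy of $\SO(s+1)$ acting on these coordinates. By (F2), the bound on $\mu_1$ persists. For frames, $k'-1=k$. For flags, $k'-1=k+1$ is odd, and $v$ is fixed by even sign changes. In both cases Lemma~\ref{lem:rot} gives \eqref{eq:rot} with the factor $k+s-2$.

By \eqref{eq:average}, each of the $s(s-d)/2$ pairs in different column blocks contributes at least $2\alpha c_-$ to the left side. Each of the $s$ terms on the right is at most $c_+$. Thus
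\[
\alpha c_-\,s(s-d)\le(k+s-2)\,s\,c_+ ,
\]
which is the lower bound.

Now let $\rM$ be balanced. If $\alpha\le\tau_{k_0}$, Proposition~\ref{prop:quad} gives an isometric model. If $\alpha\ge\tau_k$, then $\cond\Psi_k=\alpha/\tau_k$. In between, write $\alpha=(1-t)\tau_{k_0}+t\tau_k$ with $0\le t\le1$. Then
\begin{equation}\label{eq:mix}
\Phi=(\sqrt{1-t}\,\Psi_{k_0},\ \sqrt t\,\Psi_k)
\end{equation}
induces $\sfg_\alpha$.
\end{proof}

\begin{theorem}\label{thm:iso}
Let $\alpha>\tau_{k_0}$, and let $k$ be the least admissible integer with
\[
k\ge2+d\,((q-1)\alpha-q).
\]
For a Stiefel manifold, this is $k=\lceil1+(\alpha-1)(p-1)\rceil$.
\begin{enumerate}
\item[(a)] Every polynomial isometric immersion of $(\rM,\sfg_\alpha)$ has degree at least $k$. If $n\ge7$, every equivariant isometric immersion has dimension at least $h_k(n)$.
\item[(b)] If $\rM$ is balanced, it has an equivariant polynomial isometric immersion of degree $k$, which is an embedding if $\alpha\ne\tau_k$.
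\item[(c)] For a balanced flag manifold, the model in (b) can be taken of dimension $h_k(n)+(q-1)h_2(n)$. There is also an equivariant isometric immersion of dimension exactly $h_k(n)$.
\item[(d)] For a Stiefel manifold with $p\ge4$ and $k\ge3$, the model in (b) can be taken of dimension $h_k(n)+np$. If moreover $k$ is even, there is an equivariant isometric immersion of dimension exactly $h_k(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:tau}, $k$ is the least admissible integer with $\tau_k\ge\alpha$. In particular $k>k_0$. Applying Theorem~\ref{thm:cond} to the preceding admissible integer gives (a).

For (b), use \eqref{eq:mix}. We take $\Psi_{k_0}(Y)=Y$ for frames, and the model \eqref{eq:quad} with $r=q-1$ for flags. These are injective, so \eqref{eq:mix} is an embedding when $t<1$. Their dimensions are $np$ and $(q-1)h_2(n)$. Parts (c) and (d) now follow from Proposition~\ref{prop:harm}, noting that $k$ is even and at least $4$ in the flag case.
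\end{proof}

\subsection{Numerical values and discussion}
The experiments of \cite{Nguyen} include $\St_{40,1000}$ with $\alpha$ up to $1.2$. Table~\ref{tab:values} evaluates our formulas on this manifold. Its last three rows give the least degree and, to the precision shown, the least dimension of an equivariant isometric embedding.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\hline
$\alpha$ & degree & dimension\\
\hline
$0.5$ & $\le2$ & $\le540\,499$\\
$1$ & $1$ & $\le40\,000$\\
$1.05$ & $3$ & $1.7\times10^{8}$\\
$1.1$ & $5$ & $8.4\times10^{12}$\\
$1.2$ & $9$ & $2.9\times10^{21}$\\
\hline
\end{tabular}
\caption{Equivariant isometric embeddings of $(\St_{40,1000},\sfg_\alpha)$.}
\label{tab:values}
\end{table}

Fix $\alpha\ge1$ and let $p\to\infty$, with any $n>p$. The model $\Phi(Y)=Y$ has condition number $\alpha$. Since $h_k(n)\ge2^{\min(k,n-3)}$, Theorem~\ref{thm:cond} applies with $k=o(p)$ to every equivariant model of dimension $2^{o(p)}$, and gives $\cond\Phi\ge\alpha-o(1)$. The same holds for polynomial models of degree $o(p)$ in any dimension. Within these classes, the Frobenius objective of \cite{Nguyen} cannot be improved asymptotically.

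These bounds concern one Euclidean model serving all pairs of points. They are not running time bounds for the logarithm, because a solver may precondition or adapt its objective to the target. For example, $\frac12\|Y-Z\|^2+\frac{\alpha-1}2\|Z^\sfT Y-I_p\|^2$ has Hessian $\sfg_\alpha$ at $Y=Z$.

\section{Invariant metrics on flag manifolds}\label{sec:flag}
We now allow arbitrary block sizes and arbitrary positive weights $x_{ij}$.

\subsection{Models of low dimension and the choice of $\Lambda$}
The next theorem extends the classification in \cite{LimYe} from one symmetric matrix to several.

\begin{theorem}\label{thm:low}
Let $n\ge25$ and $0\le r<q$. Up to an isometry of the affine span of its image, every equivariant model $\Phi$ of $\ccF$ of dimension less than $(r+1)h_2(n)$ has the form \eqref{eq:quad}, with points in $\R^r$. If $r\ge1$, then for every metric $\sfg_\alpha$ it satisfies
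\[
\cond\Phi\ge(q^{1/r}-1)^2 .
\]
For Euclidean weights $x$, the least dimension of an equivariant isometric immersion or embedding is $r(x)h_2(n)$.
\end{theorem}
\begin{proof}
Let $V_\mu$ be a constituent of $V_\Phi$. If $|\mu|\ge4$, Lemma~\ref{lem:dim}(b) with $j=4$ or $5$ gives
\[
\dim V_\mu\ge16\binom m4\ge\frac{(n-1)(n-3)(n-5)(n-7)}{24}>(n-1)h_2(n),
\]
where the last step uses $n\ge25$. This is impossible, as $r+1\le q\le n-1$. So $|\mu|\le3$.

Since $v$ generates $V_\Phi$, its projection to $V_\mu$ is nonzero, and this projection is fixed by even sign changes. No nonzero tensor of order $1$ or $3$ has this property, and a tensor of order $2$ with this property is diagonal. By (F3), $\mu$ is $0$ or $(2)$.

The span of $\Phi(\ccF)$ is therefore an orthogonal sum of trivial representations and at most $r$ copies of the traceless symmetric matrices. On each copy, the inner product is a multiple of the Frobenius product. The component of $\Phi(I_{n,p})$ in each copy is a diagonal matrix commuting with rotations within the blocks, so it is scalar on each block. This gives \eqref{eq:quad}. The statement about Euclidean weights follows by taking $r=r(x)-1$ and using Proposition~\ref{prop:quad}.

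Let $t_-$ and $t_+$ be the least and greatest distances among $\lambda_1,\dots,\lambda_q$. We may assume $t_->0$, and then $\cond\Phi\ge(t_+/t_-)^2$. The $q$ open balls of diameter $t_-$ around these points are disjoint, and their union has diameter at most $t_++t_-$. The isodiametric inequality gives $qt_-^r\le(t_++t_-)^r$, which is the claimed bound.
\end{proof}

In \cite{Nguyen}, the Hessian eigenvalues for a single matrix $\Lambda$, measured in the norm $\sfg_1$, are $(\lambda_i-\lambda_j)^2$ and $2\lambda_i^2$. The recommended choice is a run of consecutive integers with $\lambda_0=0$ in the middle, which has condition number at most $q^2$. By Theorem~\ref{thm:low}, for $n\ge25$ no equivariant model of dimension less than $2h_2(n)$ does better than $(q-1)^2$. A bounded condition number requires dimension of order at least $n^2\log q$.

\subsection{Weights that are not Euclidean}
Put $\chi=\max x_{ij}/\min x_{ij}$ and $d_*=\min(d_0,\dots,d_q)$. Let $\kappa$ be the least number for which there are Euclidean weights $x'$ with $x_{ij}\le x'_{ij}\le\kappa x_{ij}$. This is the best condition number among the models \eqref{eq:quad}. Since \eqref{eq:schoenberg} is a closed condition, the minimum exists, and $\kappa=1$ exactly when $x$ is Euclidean. Constant weights are Euclidean, so $\kappa\le\chi$.

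\begin{theorem}\label{thm:general}
Let $\ccF$ carry the metric with weights $x$.
\begin{enumerate}
\item[(a)] Every polynomial model of degree at most $K$ satisfies
\[
\cond\Phi\ge\frac{\kappa}{1+4\chi K/d_*}.
\]
\item[(b)] Suppose that $x$ is not Euclidean, and put $\delta=(\kappa-1)/(4\chi)>0$. If $n\ge25$, every equivariant isometric immersion has dimension at least $2^{\delta d_*}$.
\item[(c)] For every even $k\ge4\chi qn$, there is an equivariant isometric embedding of dimension $\binom{q+1}2h_k(n)+qh_2(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use only that $V_\Phi$ is finite-dimensional with constituents satisfying $|\mu|\le K$. If $K>n/4$, the right side is less than $1$. So assume $1\le K\le n/4$, and scale $\Phi$ so that $c_-=1$. For $a,b$ in blocks $i\ne j$, the numbers \eqref{eq:average} satisfy $x_{ij}\le y_{ab}\le c_+x_{ij}$. Within a block they vanish. Let $y_*=\max y_{ab}$.

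By (F3), we may regard $v$ as an orthogonal direct sum of traceless tensors of order at most $K$. Consider first one such tensor $T$. Let $T^s_a$ be obtained by fixing the index $a$ in slot $s$, and $T^{st}_{ab}$ by fixing $a$ in slot $s$ and $b$ in slot $t$. Put
\[
w_a=\sum_s\|T^s_a\|^2,\quad
\sigma_{ab}=\mathrm{Re}\sum_{s\ne t}\langle T^{st}_{ab},T^{st}_{ba}\rangle,\quad
\gamma_{ab}=\mathrm{Re}\sum_{s\ne t}\langle T^{st}_{aa},T^{st}_{bb}\rangle .
\]
Now sum these quantities over the tensors making up $v$, keeping the same notation. The operator $L_{ab}$ is the sum of the actions of $E_{ab}$ on the separate slots. Expanding $\|L_{ab}v\|^2$ gives
\begin{equation}\label{eq:expand}
y_{ab}=w_a+w_b+2\sigma_{ab}-2\gamma_{ab}\qquad(a\ne b).
\end{equation}
The matrix $\gamma$ is positive semidefinite, and its rows sum to zero because the tensors are traceless. The matrix $\sigma$ is symmetric and has the same diagonal as $\gamma$. The inequality $2|\langle T^{st}_{ab},T^{st}_{ba}\rangle|\le\|T^{st}_{ab}\|^2+\|T^{st}_{ba}\|^2$ gives
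\begin{equation}\label{eq:row}
\sum_b|\sigma_{ab}|\le(K-1)w_a .
\end{equation}
Summing \eqref{eq:expand} over $b\ne a$, we obtain $ny_*\ge(n+1-2K)w_a$. Hence $w_a\le2y_*$.

Let $\bar y_{ij}$ be the average of $y_{ab}$ over $a$ in block $i$ and $b$ in block $j$. Take real $b_0,\dots,b_q$ with sum zero, and put $\beta_a=b_i/d_i$ for $a$ in block $i$. Then $\sum_a\beta_a=0$, and \eqref{eq:expand} and \eqref{eq:row} give
\begin{align*}
\sum_{i\ne j}b_ib_j\bar y_{ij}=\sum_{a\ne b}\beta_a\beta_by_{ab}
&=-2\sum_a\beta_a^2w_a+2\beta^\sfT\sigma\beta-2\beta^\sfT\gamma\beta\\
&\le2K\sum_a\beta_a^2w_a\le\frac{4Ky_*}{d_*}\sum_ib_i^2 .
\end{align*}
Since $\sum_{i\ne j}b_ib_j=-\sum_ib_i^2$, the weights $x'_{ij}=\bar y_{ij}+4Ky_*/d_*$ satisfy \eqref{eq:schoenberg}, so they are Euclidean. As $y_*\le c_+\chi x_{ij}$, we have
\[
x_{ij}\le x'_{ij}\le c_+(1+4\chi K/d_*)\,x_{ij}.
\]
The definition of $\kappa$ now gives (a).

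(b) By the proof of (a), some constituent of $V_\Phi$ has $|\mu|\ge\delta d_*$. Choose $j\in\{\lceil\delta d_*\rceil,\lceil\delta d_*\rceil+1\}$ with the parity of $|\mu|$. Then $j\le|\mu|$. Since $\delta<1/4$ and $d_*\le n/3$, we also have $j\le n/12+2\le\lfloor n/2\rfloor-2$. Lemma~\ref{lem:dim}(b) gives $D\ge2^j\ge2^{\delta d_*}$.

(c) For each pair $i<j$, choose a harmonic polynomial $f_{ij}$ of degree $k$ and norm $1$ which depends only on the squared norms of blocks $i$ and $j$. It exists by the dimension count used for $f_0$ in Proposition~\ref{prop:harm}. Consider the $\OO(n)$-equivariant model $UI_{n,p}\mapsto f_{ij}(U^\sfT z)$. By (F1), it induces the weight
\[
\frac{k(k+d_i+d_j-2)}{d_id_j}\ge\frac{k^2}{d_id_j}
\]
on the pair $\{i,j\}$. On a pair $\{i,l\}$ with $l\ne i,j$, it induces $\|\partial_af_{ij}\|^2\le k/d_i$, where $a$ is any index in block $i$. Similarly, the weight on $\{j,l\}$ is at most $k/d_j$. All other weights vanish.

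Scale each model so that its weight on $\{i,j\}$ is $1$. The weight vectors are then the columns of a matrix $I+N$, where $N$ is nonnegative with row sums at most $2(q-1)n/k\le1/(2\chi)$. Let $\varepsilon=\frac12\min x_{ij}$, and let $x''$ have entries $x_{ij}-\varepsilon$. The entries of $Nx''$ are at most $\varepsilon$, and those of $x''$ are at least $\varepsilon$. Therefore
\[
(I+N)^{-1}x''=\sum_{t\ge0}N^{2t}(x''-Nx'')
\]
has nonnegative entries. So a direct sum of multiples of our models induces $x''$. Adding the embedding \eqref{eq:quad} with constant weights $\varepsilon$ gives an isometric embedding for $x$.
\end{proof}

Fix $q$ and $x$, and let all block sizes grow proportionally to $n$. If $x$ is Euclidean, Theorem~\ref{thm:low} gives the least dimension $r(x)h_2(n)$. Otherwise, since $h_k(n)\le2^{n+k}$, Theorem~\ref{thm:general} shows that the least dimension is $2^{\Theta(n)}$.

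The second case occurs for weights arbitrarily close to constant. Take $q+1=2t$ blocks divided into two groups of $t$, with weight $1+\varepsilon$ within a group and weight $1$ between the groups. Choosing $b_i=\pm1$ according to the group violates \eqref{eq:schoenberg} as soon as $\varepsilon>1/(t-1)$.

\section{Conclusion}
The geodesic formulas of \cite{Nguyen} have the same form for all $\alpha$, but the Euclidean models of the metrics $\sfg_\alpha$ change sharply at $\alpha=1$ for frames and at $\alpha=q/(q-1)$ for flags. Up to these values, quadratic models are isometric. Beyond them, for frames and for flags with equal column blocks, orbits of harmonic polynomials give the best condition number in each degree.

Some questions remain. For unequal column blocks beyond the transition, we have lower and upper bounds but no exact formula. For embeddings, as opposed to immersions, Theorem~\ref{thm:iso} leaves an additive term undetermined and excludes the values $\alpha=\tau_k$. We have also not treated the complex manifolds.

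\end{document}
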